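# Sharp Rounding-Error and Sensitivity Bounds for the Spectral Limited-Memory Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral limited-memory preconditioner (sLMP) moves the largest eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ of an $n\times n$ symmetric positive definite matrix to a cluster point $\theta$. Elzayyadi and Tabeart bounded the errors made in applying it and derived weighted-median choices of $\theta$. We replace their bounds by sharp ones. First, we bound the error of the usual product of rank-one updates, taken in order of decreasing eigenvalue, for every input vector. In their error model, and for $2\le k\le n/2$, the bound is attained to first order within a factor $O(\log k)$. At an explicit cluster point near $\sqrt{\lambda_1\lambda_k}$, inner-product errors are amplified by at most $\sqrt{2k\lambda_1/\lambda_k}$, whereas at the weighted median they can be amplified by $\lambda_1/(2k\lambda_k)-1$. Second, we analyse a two-pass implementation of twice the cost for arbitrary $\theta$. Its first-order error bound on the dominant subspace does not depend on $n$. In the norm induced by the preconditioner, and while the bound is below one, its error grows only like the square root of the preconditioner's condition number. No algorithm that sees only rounded eigenvectors has a better dependence on this condition number in either norm. Third, we give a sensitivity bound that is sharp to first order within a factor of three. It is minimized by a weighted harmonic mean when no eigenvalue estimate exceeds $\lambda_1$.

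**Keywords.** spectral limited-memory preconditioner, rounding errors, sharp bounds, reorthogonalization, sensitivity analysis

**MSC codes.** 65F08, 65G50, 65F15

## 1. Introduction

Variational data assimilation leads to long sequences of large symmetric positive definite (SPD) systems, and only a few conjugate gradient (CG) iterations can be spent on each. Limited-memory preconditioners [10, 16] make these iterations more effective by reusing information about the matrix. The spectral variant, sLMP, stores $k$ dominant eigenpairs and moves the corresponding eigenvalues to a cluster point $\theta$.

Diouane et al. studied the choice of $\theta$ in exact arithmetic, with exact eigenpairs [4] and with eigenpairs of a nearby matrix [5]. Giraud and Gratton [7] and Kahl and Rittich [12] examined how inexact eigenvectors affect preconditioned and deflated spectra. The finite-precision analysis of preconditioned CG by Bake, Carson, and Ma [1] takes the error in applying the preconditioner as a parameter. For sLMP, this error was estimated by Elzayyadi and Tabeart [6], whose work is the closest to ours. Write $u$ for the unit roundoff, $\gamma_n=nu/(1-nu)$, and $\kappa_D=\lambda_1/\lambda_k$. Their first-order bound on the dominant subspace is minimized by a weighted median of the dominant eigenvalues, and for every $\theta$ it is at least

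$$\gamma_n(\kappa_D-1)+ku\,\kappa_D .$$

The minimizer of an upper bound need not make the error small, and [6] gives no lower bounds. Two questions therefore remain. How large is the worst-case error for a given $\theta$? And must the small cluster points favoured by convergence theory cause as much damage as the bound predicts?

In this work we answer both questions.

- **Product form.** We prove a bound that holds for all inputs and is never larger, to first order, than that of [6]. In the error model of [6], with $2\le k\le n/2$, it is sharp to first order within a factor $O(\log k)$, and an input-dependent version is sharp within $\sqrt3$. At an explicit cluster point the first-order bound in that model is at most
$$\gamma_n\sqrt{2k\kappa_D}+ku\,\kappa_D .$$
At the weighted median the error can reach $\gamma_n(\kappa_D/(2k)-1)$.
- **Two-pass form.** Projecting twice doubles the cost and removes $\gamma_n$ from the first-order bound on the dominant subspace, for every $\theta$. In the norm used in the theory of inexact preconditioning, the amplification factor falls from the condition number of sLMP to its square root, provided the resulting bound is below one. The dependence on the condition number in both bounds is optimal among algorithms that see only rounded eigenvectors.
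- **Sensitivity.** We replace the perturbation bound of [6] by one that is sharp to first order within a factor of three. Under the hypothesis used in [6], its minimizer is a weighted harmonic mean. The weighted median can be worse by a factor $\sqrt k/4$.

Projecting twice is a classical remedy for cancellation in Gram–Schmidt orthogonalization [3, 8], and Balabanov et al. [2, Section 4.3] recommend it for deflation-type preconditioners. What we add is its error analysis for sLMP and the corresponding lower bounds.

Section 2 recalls sLMP and the bounds of [6]. Section 3 contains the analysis, Section 4 evaluates the bounds on two examples, and Section 5 concludes.

## 2. Background

Let $A\in\mathbb R^{n\times n}$ be SPD with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. Fix $1\le k<n$ and $\theta>0$, and put

$$Q=[v_1,\dots,v_k],\qquad h_i=\theta/\lambda_i,\qquad \alpha_i=1-h_i,\qquad F_i=I-\alpha_iv_iv_i^T .$$

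Then sLMP is

$$H=I-\sum_{i=1}^k\alpha_iv_iv_i^T=F_k\cdots F_1 . \tag{2.1}$$

Its eigenvalues are $h_1\le\dots\le h_k$ and $1$. As in [6], the *product form* applies $F_1$ first and $F_k$ last. With $\|\cdot\|$ the Euclidean norm, we write

$$M=\max\{1,h_k\}=\|H\|,\qquad m_i=\max\{1,1/h_i\},\qquad C_D(\theta)=Mm_1 .$$

Since $m_1=\|H^{-1}\|$, the number $C_D(\theta)$ is the condition number of $H$. It equals $\lambda_1/\theta$ for $\theta\le\lambda_k$, it equals $\kappa_D$ on $[\lambda_k,\lambda_1]$, and it equals $\theta/\lambda_k$ for $\theta\ge\lambda_1$. The convergence-oriented cluster points of [4] all satisfy $\theta\le\lambda_k$.

For an approximation $\hat z$ to $Hy$, with $y\ne0$, we use two relative errors:

$$\operatorname{err}_2=\frac{\|\hat z-Hy\|}{\|Hy\|},\qquad \operatorname{err}_H=\frac{\|H^{-1/2}(\hat z-Hy)\|}{\|H^{1/2}y\|}.$$

For the product form and $y\in\operatorname{range}(Q)$, Elzayyadi and Tabeart [6, Theorem 3.4] proved

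$$\operatorname{err}_2\le C_D(\theta)\Big(ku+\gamma_n\sum_{i=1}^k|\alpha_i|\Big)+O(u^2). \tag{2.2}$$

The right-hand side is minimized by a weighted median $\theta_{\rm WM}$ of $\lambda_1,\dots,\lambda_k$ with weights $1/\lambda_i$.

They also considered unit vectors $\hat v_i$ with $\|\hat v_i-v_i\|=\tau_i$ and estimates $\hat\lambda_i>0$ with $|\hat\lambda_i-\lambda_i|=\zeta_i\lambda_i$. Let $\hat\alpha_i=1-\theta/\hat\lambda_i$ and $\hat H=I-\sum_i\hat\alpha_i\hat v_i\hat v_i^T$. For $\hat z=\hat Hy$, [6, Corollary 3.7] gives

$$\operatorname{err}_2\le m_1\sum_{i=1}^k\Big(\frac{\theta\zeta_i}{\hat\lambda_i}+(2\tau_i+\tau_i^2)|\hat\alpha_i|\Big). \tag{2.3}$$

If all $\hat\lambda_i\le\lambda_1$, this is minimized by a weighted median of the $\hat\lambda_i$ with weights $2\tau_i+\tau_i^2$ [6, Theorem 3.8].

The second measure, $\operatorname{err}_H$, comes from the theory of inexact preconditioning [9, 13, 14]. The following observation, in essence known from that theory, explains its role.

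**Lemma 2.1.** *If $\operatorname{err}_H\le\epsilon<1$, then $\hat z=\tilde Hy$ for a symmetric $\tilde H$ with $(1-\epsilon)H\preceq\tilde H\preceq(1+\epsilon)H$.*

*Proof.* Let $x=H^{1/2}y$ and $e=H^{-1/2}(\hat z-Hy)$. Then $e=Jx$, where $J$ is $\|e\|/\|x\|$ times a Householder reflector or the identity. Take $\tilde H=H^{1/2}(I+J)H^{1/2}$. ∎

Thus each computed vector is the exact output of an SPD preconditioner, which may depend on $y$. The condition number of the preconditioned system grows by a factor of at most $(1+\epsilon)/(1-\epsilon)$.

## 3. Rounding-Error and Sensitivity Analysis

We split $y=y_D+y_C$ with $y_D=QQ^Ty$. The exact intermediate vectors and the remaining products are

$$y^{(i)}=F_i\cdots F_1y,\qquad G_i=F_k\cdots F_{i+1},\qquad 0\le i\le k,$$

so that $G_0=H$, $G_k=I$, and $G_iy^{(i)}=Hy$.

Floating-point arithmetic is assumed to obey the standard model [11], with $(n+4)u<1$ and without underflow or overflow. In that setting $y$, $\theta$, and the $\lambda_i$ are floating-point numbers. Constants hidden in second-order terms may depend on $n$, $k$, $\theta$, and the eigenvalues.

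**Definition 3.1.** Let $\hat y^{(0)}=y$ and $\hat z=\hat y^{(k)}$. We use two models of the product form.

- *Model I* is the model of [6]. With $\circ$ the entrywise product,
$$\hat y^{(i)}=\big[\hat y^{(i-1)}-\alpha_i(v_i^T\hat y^{(i-1)}+\varepsilon_i)v_i\big]\circ(\mathbf 1+\xi_i),$$
where $|\varepsilon_i|\le\gamma_n\|\hat y^{(i-1)}\|$ and $\|\xi_i\|_\infty\le u$.
- *Model II* includes every rounding error. The vectors $v_i$ are rounded for storage, and $\alpha_i$ is computed as $(\lambda_i-\theta)/\lambda_i$. The scalar $t_i=\alpha_i(v_i^T\hat y^{(i-1)})$ and the vector $\hat y^{(i-1)}-t_iv_i$ are evaluated in floating-point arithmetic.

### 3.1. Rounding-Error Analysis of the Product Form

We begin with an example, in IEEE double precision, in which the weighted median gives no correct digit. Let $k=2$, $n=2^{20}+2$, $\lambda_1=2^{36}$, and $\lambda_2=1$. Take

$$v_1=(a,b,\dots,b,0)^T,\qquad b=2^{-28},\qquad a=\sqrt{1-2^{-36}},$$

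and let $v_2$ be the last coordinate vector. The entry $a$ rounds to $1-2^{-37}$. Let $y$ be the stored copy of $v_1$, so that $\|y-v_1\|<2^{-74}$.

Here $\theta_{\rm WM}=1$, which gives $\alpha_1=1-2^{-36}$ and $\alpha_2=0$. If the inner product is summed from left to right, its first term rounds to $1-2^{-36}$ and every later term $b^2=2^{-56}$ is lost. Hence $t_1=1-2^{-35}$ and

$$\hat z=2^{-35}(1,b,\dots,b,0)^T,\qquad\text{whereas}\qquad \|Hy-2^{-36}v_1\|<2^{-74}.$$

Both relative errors exceed $0.99$. We show in Section 4 that the same algorithm with $\theta=2^{18}$ has errors below $6\times10^{-5}$ for every input.

The next lemma lets us treat the two models together.

**Lemma 3.2.** *In both models,*

$$\hat y^{(i)}=F_i\hat y^{(i-1)}-\alpha_i\varepsilon_iv_i+p_i,\qquad |\varepsilon_i|\le\gamma\|\hat y^{(i-1)}\|,\qquad \|p_i\|\le\mu\|\hat y^{(i)}\|+\nu\|\hat y^{(i-1)}\|, \tag{3.1}$$

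*where $(\gamma,\mu,\nu)=(\gamma_n,\gamma_1,0)$ in Model I and $(\gamma,\mu,\nu)=(\gamma_{n+4},\gamma_3,\gamma_2)$ in Model II.*

*Proof.* In Model I, $p_i$ is the bracketed vector multiplied entrywise by $\xi_i$. That vector has norm at most $\|\hat y^{(i)}\|/(1-u)$.

For Model II, let $\langle j\rangle$ denote a product of $j$ factors $(1+\delta)^{\pm1}$ with $|\delta|\le u$. Then $|\langle j\rangle-1|\le\gamma_j$ [11, Lemma 3.1]. Each term of $t_i$ carries at most $n+4$ such factors: one from storage, $n$ from the inner product, two from $\alpha_i$, and one from the last multiplication. Therefore $t_i=\alpha_i(v_i^T\hat y^{(i-1)}+\varepsilon_i)$ with $|\varepsilon_i|\le\gamma_{n+4}\|\hat y^{(i-1)}\|$.

Entry $l$ of the update is $\hat y^{(i)}_l=(\hat y^{(i-1)}_l-t_i(v_i)_l\langle2\rangle)\langle1\rangle$. Equivalently,

$$\hat y^{(i)}_l\langle3\rangle=\hat y^{(i-1)}_l\langle2\rangle-t_i(v_i)_l ,$$

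which gives the bound on $p_i$. ∎

Our bounds are expressed through

$$\rho_i=\max\Big\{\frac{\theta}{\lambda_i},\frac{\lambda_i}{\theta}\Big\}-1,\qquad R=\Big(\sum_{i=1}^k\rho_i^2\Big)^{1/2},\qquad S=1+M\sum_{i=2}^km_i,\qquad K=\max\{M,m_1\}.$$

Note that $\rho_i=|\alpha_i|m_i$.

**Theorem 3.3.** *Assume (3.1), and define*

$$\eta_2=\gamma R+(\mu+\nu)S+\nu C_D(\theta),\qquad \eta_H=\gamma R+k(\mu+\nu)K .$$

*For every nonzero $y\in\mathbb R^n$,*

$$\operatorname{err}_2\le\frac{\eta_2}{1-\eta_2}\quad\text{if }\eta_2<1,\qquad\qquad \operatorname{err}_H\le\frac{\eta_H}{1-\eta_H}\quad\text{if }\eta_H<1 .$$

*If $\eta_2<1$, then also $\|\hat z-Hy\|\le E(y)/(1-\eta_2)$, where*

$$E(y)=\gamma\Big(\sum_{i=1}^k\alpha_i^2\|y^{(i-1)}\|^2\Big)^{1/2}+\sum_{i=1}^k\|G_i\|\big(\mu\|y^{(i)}\|+\nu\|y^{(i-1)}\|\big).$$

*Proof.* Let $(B,\eta)$ be either $(I,\eta_2)$ or $(H^{-1/2},\eta_H)$. Write $Bv_i=b_iv_i$ and $B_i=BG_i$. On sequences $w=(w_0,\dots,w_k)$ of vectors, define the seminorm

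$$\Phi(w)=\gamma\Big(\sum_{i=1}^k\alpha_i^2b_i^2\|w_{i-1}\|^2\Big)^{1/2}+\sum_{i=1}^k\|B_i\|\big(\mu\|w_i\|+\nu\|w_{i-1}\|\big).$$

We claim that

$$\Phi(w)\le\eta\max_{0\le i\le k}\|B_iw_i\|. \tag{3.2}$$

In both cases below we use $\|w_i\|\le\|B_i^{-1}\|\,\|B_iw_i\|$.

*Case 1: $B=I$.* The eigenvalues of $G_{i-1}$ are $h_i\le\dots\le h_k$ and $1$. Hence $\|G_{i-1}^{-1}\|=m_i$ and $|\alpha_i|\,\|G_{i-1}^{-1}\|=\rho_i$. Moreover $\|G_i\|=M$ for $i<k$, so

$$\sum_{i=1}^k\|G_i\|\,\|G_i^{-1}\|=S,\qquad \sum_{i=1}^k\|G_i\|\,\|G_{i-1}^{-1}\|\le M\sum_{i=1}^km_i\le C_D(\theta)+S .$$

This proves (3.2).

*Case 2: $B=H^{-1/2}$.* The eigenvalues of $B_i$ are $h_j^{-1/2}$ for $j\le i$, $h_j^{1/2}$ for $i<j\le k$, and $1$. Thus $\|B_i\|$ and $\|B_i^{-1}\|$ are at most $\sqrt K$. Because $h_j$ is nondecreasing in $j$, we also have $\|B_{i-1}^{-1}\|\le\max\{h_i^{1/2},h_i^{-1/2}\}$. Since $b_i=h_i^{-1/2}$, it follows that $|\alpha_i|b_i\|B_{i-1}^{-1}\|\le\rho_i$. This again proves (3.2).

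Now set $x_i=B_i\hat y^{(i)}$, so that $x_0=BHy$ and $x_k=B\hat z$. From (3.1), $G_iF_i=G_{i-1}$, and $G_iv_i=v_i$, we obtain

$$x_i-x_{i-1}=-\alpha_ib_i\varepsilon_iv_i+B_ip_i .$$

Summing, and using the orthonormality of the $v_i$, gives

$$\delta:=\max_j\|x_j-x_0\|\le\Phi(\hat y^{(0)},\dots,\hat y^{(k)}).$$

Since $B_i(\hat y^{(i)}-y^{(i)})=x_i-x_0$, the triangle inequality and (3.2) yield

$$\delta\le\Phi(y^{(0)},\dots,y^{(k)})+\eta\delta,\qquad \Phi(y^{(0)},\dots,y^{(k)})\le\eta\|x_0\| .$$

For $B=I$ we have $\Phi(y^{(0)},\dots,y^{(k)})=E(y)$. All three statements follow. ∎

In Model I, $\eta_2=\gamma_nR+\gamma_1S$. Since $R\le m_1\sum_i|\alpha_i|$ and $S\le kC_D(\theta)$, Theorem 3.3 implies (2.2). For $y=y_C$, the bound $E(y)$ also implies the complement-subspace estimate [6, Theorem 3.3], because $y^{(i)}=y$ and $M\le1+|\alpha_k|$.

The gain has a simple cause. The error of the $i$th inner product points along $v_i$, so later updates do not amplify it. In addition, the components belonging to larger eigenvalues have already been rescaled when that inner product is taken. We show next that little more can be gained.

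**Theorem 3.4.** *Consider Model I with $2\le k\le n/2$. There are orthonormal vectors $v_1,\dots,v_k$ such that the following hold for every $\theta>0$ and all $\lambda_1\ge\dots\ge\lambda_k>0$.*

*(a) For any $\beta_1,\dots,\beta_k$, there are signs in $y=\sum_{j=1}^k\pm\beta_jv_j$ and admissible rounding errors for which*
$$\|\hat z-Hy\|\ge E(y)/\sqrt3-O(u^2).$$

*(b) There are an input $y\in\operatorname{range}(Q)$ and admissible rounding errors for which*
$$\operatorname{err}_2\ge\frac{\eta_2}{4(2+\ln k)}-O(u^2).$$

*Proof.* Let $N\le2k$ be the smallest power of two exceeding $k$. Take $v_1,\dots,v_{k+1}$ to be normalized columns of a Hadamard matrix of order $N$, padded with zeros. Write $E(y)=E_1+E_2$ for the two terms in the definition of $E(y)$. Neither depends on the signs.

(a) The error is $e_1+e_2+O(u^2)$, where

$$e_1=-\sum_{i=1}^k\alpha_i\varepsilon_iv_i,\qquad e_2=\sum_{i=1}^kG_i(\xi_i\circ y^{(i)}).$$

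Let $x=v_k$ if $h_k\ge1$, and $x=v_{k+1}$ otherwise. Then $G_ix=\|G_i\|x$ for $1\le i\le k$. With $\xi_i=u\operatorname{sign}(x\circ y^{(i)})$,

$$\|e_2\|\ge x^Te_2=uN^{-1/2}\sum_{i=1}^k\|G_i\|\,\|y^{(i)}\|_1 .$$

Choose the signs in $y$ independently and uniformly at random. Each of the first $N$ entries of $y^{(i)}$ is then a sum $\sum_j\pm a_j$ with $\sum_ja_j^2=\|y^{(i)}\|^2/N$. Khintchine's inequality with Szarek's constant [15] states that $\mathbb E|\sum_j\pm a_j|\ge(\frac12\sum_ja_j^2)^{1/2}$. Hence some choice of signs gives $\|e_2\|\ge E_2/\sqrt2-O(u^2)$.

Next take $\varepsilon_i=\pm\gamma_n\|\hat y^{(i-1)}\|$, with one common sign chosen so that $e_1^Te_2\ge0$ to leading order. Then $\|e_1\|=E_1+O(u^2)$. To leading order,

$$\|e_1+e_2\|^2\ge E_1^2+E_2^2/2\ge(E_1+E_2)^2/3 .$$

(b) Let $W=\max_{j\le k}E(v_j/h_j)$. For $y=v_j/h_j$ we have $\|Hy\|=1$. Also $\|y^{(i)}\|=1/h_j$ for $i<j$ and $\|y^{(i)}\|=1$ for $i\ge j$.

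If $h_j\le1$, then $\alpha_i\ge\alpha_j\ge0$ for $i\le j$, so $W^2\ge\gamma_n^2\,j\rho_j^2$. These indices contribute at most $(1+\ln k)W^2$ to $\gamma_n^2R^2$. The other indices have $\rho_i=|\alpha_i|$, and $j=1$ gives $W^2\ge\gamma_n^2\sum_{i\ge2}\alpha_i^2$. If $h_1>1$, we use in addition $|\alpha_1|\le|\alpha_2|$. In all cases

$$\gamma_n^2R^2\le(2+\ln k)W^2 .$$

From $E_2$ we get $W\ge\gamma_1(1+(k-1)M)$ for $j=1$, and $W\ge\gamma_1(j-1)M/h_j$ for $j\ge2$. Since $m_j\le1+1/h_j$,

$$\gamma_1S\le W+\sum_{j=2}^k\frac{W}{j-1}\le(2+\ln k)W .$$

Thus $\eta_2\le2(2+\ln k)W$. Apply (a) to the maximizing $j$ and use $2\sqrt3<4$. ∎

We can now choose a cluster point on the basis of the true worst case. Let

$$\theta_{\rm GM}=\Bigg(\frac{\sum_{i=1}^k\lambda_i^{2}}{\sum_{i=1}^k\lambda_i^{-2}}\Bigg)^{1/4}.$$

This point lies in $[\lambda_k,\lambda_1]$, and it is within a factor $k^{1/4}$ of $\sqrt{\lambda_1\lambda_k}$.

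**Corollary 3.5.**

*(a) At $\theta=\theta_{\rm GM}$,*
$$\eta_2\le\gamma\sqrt{2k\kappa_D}+\big(k\mu+(k+1)\nu\big)\kappa_D,\qquad \eta_H\le\big(\sqrt{2k}\,\gamma+k^{5/4}(\mu+\nu)\big)\sqrt{\kappa_D}.$$

*(b) In Model I, and in Model II when $n\ge5k$, we have $\eta_2(\theta_{\rm GM})\le4\eta_2(\theta)$ for every $\theta>0$.*

*(c) In Model I, for every $\theta$, the input $y=v_1$ admits rounding errors with $\operatorname{err}_2=\operatorname{err}_H=\gamma_n|\lambda_1/\theta-1|$. At $\theta=\theta_{\rm WM}$ this is at least $\gamma_n(\kappa_D/(2k)-1)$.*

*Proof.* (a) We have $\rho_i\le|h_i-1/h_i|\le2\rho_i$. Hence $R^2\le f(\theta)\le4R^2$, where

$$f(\theta)=\sum_{i=1}^k(h_i-1/h_i)^2=\theta^2\sum_{i=1}^k\lambda_i^{-2}+\theta^{-2}\sum_{i=1}^k\lambda_i^2-2k .$$

The function $f$ is minimized at $\theta_{\rm GM}$, where its value is at most $2k(\kappa_D-1)$. At that point we also have $C_D=\kappa_D$, $S\le k\kappa_D$, and $K\le k^{1/4}\sqrt{\kappa_D}$.

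(b) The inequalities for $f$ give $R(\theta_{\rm GM})\le2R(\theta)$. For every $\theta$ we have $Mm_i\ge\lambda_i/\lambda_k$. Therefore $C_D(\theta)\ge\kappa_D$ and $S(\theta)\ge S_0:=1+\sum_{i\ge2}\lambda_i/\lambda_k$.

On $[\lambda_k,\lambda_1]$,

$$Mm_i=\max\{h_k,\lambda_i/\lambda_k\}\le\lambda_i/\lambda_k+\rho_k ,$$

so $S(\theta_{\rm GM})\le S_0+(k-1)R(\theta_{\rm GM})$. The hypotheses ensure $(k-1)(\mu+\nu)\le\gamma$. Consequently,

$$\eta_2(\theta_{\rm GM})\le2\gamma R(\theta_{\rm GM})+(\mu+\nu)S_0+\nu\kappa_D\le4\eta_2(\theta).$$

(c) Take $\varepsilon_1=\gamma_n$ and set all other errors to zero. Then $\hat z=(h_1-\alpha_1\gamma_n)v_1$, which gives the first statement. The eigenvalues $\lambda_i\ge\theta_{\rm WM}$ carry at least half of the total weight. Hence $k/\theta_{\rm WM}\ge1/(2\lambda_k)$, that is, $\theta_{\rm WM}\le2k\lambda_k$. ∎

In Model I with $2\le k\le n/2$, no cluster point improves the first-order worst-case value of $\operatorname{err}_2$ at $\theta_{\rm GM}$ by more than a factor $16(2+\ln k)$. The weighted median has no such guarantee. For fixed $k$ and large $\kappa_D$, it loses a factor of order at least $\min\{n,\sqrt{\kappa_D}\}$ in $\operatorname{err}_2$ and $\sqrt{\kappa_D}$ in $\operatorname{err}_H$.

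### 3.2. Rounding-Error Analysis of a Two-Pass Form

Convergence theory asks for $\theta\le\lambda_k$. In that range Corollary 3.5(c) shows that the product form can amplify $\gamma_n$ by $C_D(\theta)-1$ in both norms. A better bound therefore requires a different implementation.

Let $\hat Q$ be a floating-point matrix with $\|\hat Q-Q\|\le\tau$. Its columns need not be orthonormal. With $h=(h_1,\dots,h_k)^T$, the *two-pass form* computes

$$c=\hat Q^Ty,\qquad w=y-\hat Qc,\qquad d=\hat Q^Tw,\qquad g=h\circ(c+d)-d,\qquad z=w+\hat Qg . \tag{3.3}$$

In exact arithmetic with $\hat Q=Q$, we have $d=0$ and $z=Hy$. The cost is about $8nk$ operations, against $4nk$ for the product form. Define

$$\sigma=\tau+(1+\tau)\sqrt k\,\gamma_{k+3},\qquad \omega=\tau+(1+\tau)\sqrt k\,\gamma_{n+3}.$$

Then $\sigma\le\omega$. For correctly rounded eigenvectors we may take $\tau=\sqrt k\,u$, and $\sigma=\sqrt k(k+4)u+O(u^2)$ does not depend on $n$.

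**Theorem 3.6.** *Let $\hat z$ be computed by (3.3) in floating-point arithmetic, and suppose that $\omega\le1/10$. Put $\ell=\|y_C\|+4\omega\|y\|$. Then, for every $\theta>0$,*

$$\hat z=H(y+a)+e,\qquad \|a\|\le3\sigma\|y\|+\omega\ell,\qquad \|e\|\le3\sigma\|H(y+a)\|+5\omega\ell . \tag{3.4}$$

*Consequently,*

$$\operatorname{err}_2\le(7\sigma+26\omega^2)\,C_D(\theta)+7M\omega\frac{\|y_C\|}{\|Hy\|}. \tag{3.5}$$

*If $\omega\sqrt{C_D(\theta)}\le1/10$, then also*

$$\operatorname{err}_H\le16\,\omega\sqrt{C_D(\theta)} . \tag{3.6}$$

*Proof.* We have $\|\hat Q\|_F\le(1+\tau)\sqrt k$. The standard bounds for matrix–vector products [11, Section 3.5] therefore give, for floating-point vectors $x$ and $q$,

$$\|\operatorname{fl}(\hat Q^Tx)-Q^Tx\|\le\omega\|x\|,\qquad \|\operatorname{fl}(x\pm\hat Qq)-(x\pm Qq)\|\le\sigma(\|x\|+\|q\|).$$

Let hats denote computed quantities, put $s=h\circ(\hat c+\hat d)$, and define $f_1,\dots,f_5$ by

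$$\hat c=Q^Ty+f_1,\quad \hat w=y-Q\hat c+f_2,\quad \hat d=Q^T\hat w+f_3,\quad \hat g=s-\hat d+f_4,\quad \hat z=\hat w+Q\hat g+f_5 .$$

Then $\|f_1\|\le\omega\|y\|$ and $\|f_2\|\le2.1\sigma\|y\|$. Since $\hat w=y_C-Qf_1+f_2$, we have $\|\hat w\|\le\ell$. It follows that $\|f_3\|\le\omega\ell$ and $\|\hat d\|\le1.1\ell$.

Each entry of $\hat g$ involves four roundings, including that of $h_i$, and $\gamma_4\le\sigma$. Hence

$$\|f_4\|\le\sigma(\|s\|+\|\hat d\|),\qquad \|f_5\|\le\sigma\ell+1.1\sigma(\|s\|+\|\hat d\|).$$

Set $a=f_2+Qf_3$, which satisfies the bound in (3.4). Then $y+a=\hat w+Q(\hat c+f_3)$, and so

$$Q^T(y+a)=\hat c+\hat d,\qquad (I-QQ^T)(y+a)=\hat w-Q(\hat d-f_3).$$

Therefore $H(y+a)=\hat w+Q(s-\hat d+f_3)$ and $s=Q^TH(y+a)$. Comparing with the expression for $\hat z$ gives $e=Q(f_4-f_3)+f_5$. Thus

$$\|e\|\le\omega\ell+\sigma\ell+2.1\sigma\big(\|H(y+a)\|+1.1\ell\big)\le3\sigma\|H(y+a)\|+5\omega\ell ,$$

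which proves (3.4).

Next, (3.4) and $M\ge1$ give

$$\|\hat z-Hy\|\le1.3M\|a\|+3\sigma\|Hy\|+5\omega\ell\le3.9\sigma M\|y\|+3\sigma\|Hy\|+6.3M\omega\ell .$$

Dividing by $\|Hy\|$ and using $\|y\|\le m_1\|Hy\|$ yields (3.5).

Finally, scale so that $\|H^{1/2}y\|=1$, and let $\chi=\omega\sqrt{C_D(\theta)}\le1/10$. Then $\|y\|\le\sqrt{m_1}$, $\|y_C\|\le1$, and $\ell\le1.4$. Hence $\|H^{1/2}a\|\le\sqrt M\|a\|\le4.4\chi$ and $\|H(y+a)\|\le1.44\sqrt M$. It follows that

$$\|H^{-1/2}e\|\le\sqrt{m_1}\,\big(4.32\sigma\sqrt M+7\omega\big)\le11.32\chi .$$

The two contributions add up to at most $16\chi$. ∎

The constants in (3.4) involve neither $\theta$ nor the eigenvalues. For $y=y_D$ and correctly rounded eigenvectors, (3.5) becomes

$$\operatorname{err}_2\le7\sqrt k\,(k+4)\,u\,C_D(\theta)+O(u^2),$$

which is (2.2) with the dependence on $n$ removed. Bound (3.6) goes further. Together with Lemma 2.1, it shows that cluster points down to order $\omega^2\lambda_1$ still give an accurate SPD preconditioner. The product form can fail already at order $\gamma_n\lambda_1$.

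We do not claim that (3.3) is the only implementation satisfying a bound like (3.6). The factored form $H=LL^T$ used in data assimilation [16] has the same cost and is not analysed here. However, no implementation can have a better dependence on $C_D(\theta)$.

**Theorem 3.7.** *Let $\hat z$ be any function of $\theta$, $\lambda_1,\dots,\lambda_k$, $y$, and $\hat Q$. Consider one of two settings:*

*(i) $\hat Q$ may be any matrix with $\|\hat Q-Q\|\le\tau\le1$, and $s=\tau/2$;*

*(ii) $\hat Q$ is $Q$ rounded to nearest in binary floating-point arithmetic, $n\ge4k$, and $s=u/3$.*

*Fix $\theta$ and the eigenvalues, and let*

$$X=s\big(C_D(\theta)-1\big),\qquad Y=s\big(C_D(\theta)^{1/2}-C_D(\theta)^{-1/2}\big).$$

*Then some instance has $\operatorname{err}_2\ge X/(2+X)$, and some instance has $\operatorname{err}_H\ge Y/(3+2Y)$.*

*Proof.* We may assume $C:=C_D(\theta)>1$. Choose orthonormal vectors $v_1,\dots,v_{k+1}$. In setting (ii), take normalized Hadamard columns padded with zeros, whose order is the smallest power of four exceeding $k$. Their nonzero entries are then powers of two up to sign.

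Among these vectors, let $x_-$ and $x_+$ be eigenvectors of $H$ for its extreme eigenvalues $h_-<h_+$. Let $U$ rotate their plane, taking $x_-$ towards $x_+$, through the angle $t\le\pi/6$ with $\sin t=s$. The eigenvector matrix $UQ$ defines the preconditioner $H'=UHU^T$.

The data $\hat Q=Q$ are admissible for both $Q$ and $UQ$. In setting (i) this holds because $\|UQ-Q\|\le2s$. In setting (ii), each entry of $UQ$ is the corresponding entry of $Q$ multiplied by $1$ or by $\cos t\pm\sin t$. These factors differ from $1$ by at most $s+s^2<u/2$, so $UQ$ rounds to $Q$.

With $y=x_-$, the output $\hat z$ is thus the same for both instances, while

$$(H'-H)y=-(h_+-h_-)\,s\,Ux_+ .$$

This vector has norm $X\|Hy\|$. If $\operatorname{err}_2\le\epsilon$ in both instances, the triangle inequality gives $X\le\epsilon(2+X)$.

Now suppose that $\operatorname{err}_H\le\epsilon$ in both instances, each measured with its own preconditioner. We have $x_+^TH'x_+\le h_+$ and

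$$y^TH'y=h_-\big(1+(C-1)s^2\big)\le h_-(1+Y)^2 ,$$

because $(C-1)s^2-Y^2=s^2(C-1)/C\le Y$. The Cauchy–Schwarz inequality gives

$$|x_+^T(\hat z-Hy)|\le\epsilon\sqrt{h_+h_-},\qquad |x_+^T(\hat z-H'y)|\le\epsilon\sqrt{h_+h_-}\,(1+Y).$$

On the other hand, $|x_+^T(H'-H)y|=\sqrt{h_+h_-}\,Y\cos t$. Hence $\epsilon\ge Y\cos t/(2+Y)\ge Y/(3+2Y)$. ∎

Thus the factor $C_D(\theta)$ is unavoidable in $\operatorname{err}_2$, and its square root is unavoidable in $\operatorname{err}_H$. If the eigenvector errors dominate, in the sense that $\tau\ge\sqrt k\,\gamma_{n+3}$, then $\omega\le3\tau$. In that case (3.6) is optimal up to an absolute constant whenever it applies and $C_D(\theta)\ge2$.

### 3.3. Sensitivity Analysis

We return to the perturbed preconditioner $\hat H$ of Section 2, applied in exact arithmetic. Define

$$Z=\max_{i\le k}\Big|\frac{\lambda_i}{\hat\lambda_i}-1\Big|,\qquad T(\theta)=m_1\Big(\sum_{i=1}^k\hat\alpha_i^2\tau_i^2\Big)^{1/2},\qquad \bar\tau=\Big(\sum_{i=1}^k\tau_i^2\Big)^{1/2}.$$

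**Theorem 3.8.** *For every $y\ne0$ and $\hat z=\hat Hy$,*

$$\operatorname{err}_2\le Z+2T(\theta)+m_1\sum_{i=1}^k|\hat\alpha_i|\tau_i^2\le Z+(2+\bar\tau)\,T(\theta). \tag{3.7}$$

*Conversely, for every $\theta$, there are an input and perturbations of at most the given sizes for which $\operatorname{err}_2\ge\max\{Z,T(\theta)\}$, up to terms of second order in the $\tau_i$ and $\zeta_i$.*

*Proof.* Let $\Delta$ have columns $\hat v_i-v_i$, and let $L=\operatorname{diag}(\hat\alpha_i)$. Then

$$\hat H-H=Q\operatorname{diag}(\alpha_i-\hat\alpha_i)Q^T-QL\Delta^T-\Delta LQ^T-\Delta L\Delta^T .$$

We bound $\|(\hat H-H)H^{-1}\|$ term by term. Since $(\alpha_i-\hat\alpha_i)/h_i=\lambda_i/\hat\lambda_i-1$, the first term contributes $Z$. Each of the next two contributes at most $m_1\|\Delta L\|_F=T(\theta)$. The last contributes at most $m_1\sum_i|\hat\alpha_i|\tau_i^2$, which is at most $\bar\tau T(\theta)$ by the Cauchy–Schwarz inequality.

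For the converse, exact eigenvectors and a suitable $y=v_i$ give $\operatorname{err}_2=Z$. To attain $T(\theta)$, keep the eigenvalues exact and rotate each $v_i$ towards a unit vector $x_i\perp v_i$, so that $\hat v_i=v_i+\tau_ix_i+O(\tau_i^2)$.

If $\theta\le\lambda_1$, take $y=v_1$, $x_1=v_{k+1}$, and $x_i=v_1$ for $i\ge2$. To first order,

$$(\hat H-H)y=-\alpha_1\tau_1v_{k+1}-\sum_{i=2}^k\alpha_i\tau_iv_i .$$

If $\theta>\lambda_1$, take $y=v_{k+1}$ and $x_i=v_{k+1}$ for all $i$. Then $(\hat H-H)y=-\sum_i\alpha_i\tau_iv_i$ to first order. In both cases $\|Hy\|=1/m_1$, and replacing $\alpha_i$ by $\hat\alpha_i$ changes only second-order terms. ∎

The first bound in (3.7) never exceeds (2.3). It is sharp to first order within a factor of three, and within a factor of two when the eigenvalues are exact.

**Corollary 3.9.** *Suppose that all $\hat\lambda_i\le\lambda_1$ and that $\bar\tau>0$. The last bound in (3.7) is uniquely minimized by the weighted harmonic mean*

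$$\theta_{\rm WHM}=\frac{\sum_{i=1}^k\tau_i^2}{\sum_{i=1}^k\tau_i^2/\hat\lambda_i}.$$

*For each $k\ge3$, there are data for which the first-order worst-case error at the weighted median of [6, Theorem 3.8] is at least $\sqrt k/4$ times that at $\theta_{\rm WHM}$.*

*Proof.* Neither $Z$ nor $\bar\tau$ depends on $\theta$, and $T$ is increasing for $\theta\ge\lambda_1$. For $\theta\le\lambda_1$,

$$T(\theta)^2=\lambda_1^2\sum_{i=1}^k\tau_i^2\Big(\frac1\theta-\frac1{\hat\lambda_i}\Big)^2 .$$

This is a strictly convex quadratic in $1/\theta$, minimized at $\theta_{\rm WHM}\le\lambda_1$.

For the second statement, take exact eigenvalues $\lambda_1>\lambda_2=\dots=\lambda_k$, with $\tau_1=k\delta/2$ and $\tau_2=\dots=\tau_k=\delta$. For small $\delta$ the weighted median is $\lambda_k$, and

$$T(\lambda_k)=(\kappa_D-1)\frac{k\delta}{2},\qquad T(\theta_{\rm WHM})\le T(\lambda_1)=(\kappa_D-1)\sqrt{k-1}\,\delta .$$

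By Theorem 3.8, the first-order worst-case error lies between $T$ and $2T$. ∎

If the $\hat v_i$ are orthonormal and the eigenvalues are exact, then $\hat Hy$ is the output of (3.3) in exact arithmetic. Theorem 3.6 with $u=0$ then gives $\operatorname{err}_H\le16\tau\sqrt{C_D(\theta)}$, provided that $\tau\sqrt{C_D(\theta)}\le1/10$.

## 4. Numerical Results

The figures below are direct evaluations of the formulas above with $u=2^{-53}$. No computer experiments are reported.

### 4.1. The two-eigenvalue example

For the example of Section 3.1, $\theta_{\rm GM}=2^{18}$. The first row of the table is the error that actually occurs for the input constructed there. The other rows follow from Theorem 3.3 in Model II and from Theorem 3.6, and they hold for every input.

| Implementation | $\theta$ | $\operatorname{err}_2$ | $\operatorname{err}_H$ |
|---|---|---|---|
| Product form | $\theta_{\rm WM}=1$ | $>0.99$ | $>0.99$ |
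| Product form | $\theta_{\rm GM}=2^{18}$ | $<6\times10^{-5}$ | $<5\times10^{-5}$ |
| Two-pass form | $1$ | $<4\times10^{-4}$ | $<7\times10^{-4}$ |

The gap between the two cluster points therefore occurs in IEEE arithmetic and is not an artefact of Model I.

### 4.2. A small cluster point

The rounding-error experiment in [6, Section 4.2] has $n=5000$, $k=100$, $\lambda_1=10^{16}$, and $\lambda_k=10^{13}$. Take $\theta=1$ and correctly rounded eigenvectors, so that $C_D(\theta)=10^{16}$.

The first-order bound (2.2) is about $5.6\times10^5$. By Corollary 3.5(c), the product form can have errors of about $5.6\times10^3$ in both norms in Model I. By Theorem 3.7, no implementation can guarantee $\operatorname{err}_2\le0.15$.

Nevertheless, (3.6) guarantees $\operatorname{err}_H<0.01$ for the two-pass form. By Lemma 2.1, each of its outputs is the exact action of an SPD matrix lying between $0.99H$ and $1.01H$.

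## 5. Conclusion

We have determined the first-order worst-case rounding error of the product form of sLMP on the dominant subspace, in the model of [6] and for $2\le k\le n/2$. The cluster point $\theta_{\rm GM}$ minimizes it up to a factor $O(\log k)$, whereas the weighted median can lose an unbounded factor. For inexact eigenpairs, a bound that is sharp to first order leads to a weighted harmonic mean in place of a weighted median.

These cluster points control the accuracy of the preconditioner and need not give the fastest CG convergence. The two-pass form eases this conflict. It permits cluster points down to order $\omega^2\lambda_1$, and its dependence on the condition number of sLMP is the best possible for rounded eigenvectors.

Our results concern the application of the preconditioner only. A convergence rate for the complete finite-precision iteration, including the errors in products with $A$, is left for future work.

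## References

[1] T. Bake, E. Carson, and Y. Ma, *Forward and backward error bounds for a mixed precision preconditioned conjugate gradient algorithm*, arXiv:2510.11379.

[2] O. Balabanov, C. Ju, K. He, A. Jeendgar, and M. W. Mahoney, *Preconditioning via randomized range deflation (RandRAND)*, arXiv:2509.19747.

[3] J. W. Daniel, W. B. Gragg, L. Kaufman, and G. W. Stewart, *Reorthogonalization and stable algorithms for updating the Gram–Schmidt QR factorization*, Math. Comp., 30 (1976), pp. 772–795.

[4] Y. Diouane, S. Gürol, O. Mouhtal, and D. Orban, *An efficient scaled spectral preconditioner for sequences of symmetric positive definite linear systems*, arXiv:2410.02204.

[5] Y. Diouane, S. Gürol, O. Mouhtal, and D. Orban, *Deflation-based spectral preconditioning for the conjugate gradient method on perturbed systems*, arXiv:2610.28808.

[6] H. Elzayyadi and J. M. Tabeart, *The influence of the cluster point on rounding errors and sensitivity in the spectral limited-memory preconditioner*, arXiv:2609.27652.

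[7] L. Giraud and S. Gratton, *On the sensitivity of some spectral preconditioners*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 1089–1105.

[8] L. Giraud, J. Langou, M. Rozložník, and J. van den Eshof, *Rounding error analysis of the classical Gram–Schmidt orthogonalization process*, Numer. Math., 101 (2005), pp. 87–100.

[9] G. H. Golub and Q. Ye, *Inexact preconditioned conjugate gradient method with inner-outer iteration*, SIAM J. Sci. Comput., 21 (1999), pp. 1305–1320.

[10] S. Gratton, A. Sartenaer, and J. Tshimanga, *On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides*, SIAM J. Optim., 21 (2011), pp. 912–935.

[11] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

[12] K. Kahl and H. Rittich, *The deflated conjugate gradient method: convergence, perturbation and accuracy*, arXiv:1209.1963.

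[13] A. V. Knyazev and I. Lashuk, *Steepest descent and conjugate gradient methods with variable preconditioning*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1267–1280.

[14] Y. Notay, *Flexible conjugate gradients*, SIAM J. Sci. Comput., 22 (2000), pp. 1444–1460.

[15] S. J. Szarek, *On the best constants in the Khinchin inequality*, Studia Math., 58 (1976), pp. 197–208.

[16] J. Tshimanga, S. Gratton, A. T. Weaver, and A. Sartenaer, *Limited-memory preconditioners, with application to incremental four-dimensional variational data assimilation*, Q. J. R. Meteorol. Soc., 134 (2008), pp. 751–769.
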